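# The Maximum Entropy Criterion Is Optimal among Efficient Active Learners, up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian pool-based active learning with a budget of $k$ queries, the greedy Gibbs error criterion is near-optimal for its objective, while the greedy maximum entropy criterion is not near-optimal for the policy entropy. We ask whether the criterion or the objective is at fault, and show that it is the objective. For binary labels, the worst-case approximation ratio of the maximum entropy criterion is $(2+o(1))\log_2 k/k$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time learner improves on this by more than a constant factor, even when exact inference is easy and its budget is multiplied by a constant. We extend both bounds, up to constants, to every Tsallis entropy between the Shannon entropy and the Gibbs error. Efficient constant factor approximation begins at order $1+\Theta(1/\log k)$. We also show that the adaptivity gap of the policy entropy is $(1+o(1))k/\log_2\log_2 k$.

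## 1 INTRODUCTION

A Bayesian pool-based active learner holds a prior over the labelings of a pool and may request $k$ labels, one at a time. A natural goal is to maximize the *policy entropy*, which is the entropy of the observed labels and equals the information gained about the true labeling. The usual method is the *maximum entropy criterion*, which always queries the example whose label has the largest posterior entropy.

Cuong, Lee, and Ye (2014) proved that this criterion has no constant approximation ratio. In contrast, they showed that the *least confidence criterion* achieves $1-1/e$ of the optimal worst-case version space reduction. The *Gibbs error criterion* likewise achieves $1-1/e$ of the optimal policy Gibbs error (Cuong et al., 2013).

This comparison has a curious feature. For binary labels, the three criteria are the same algorithm. Moreover, the policy entropy and the policy Gibbs error are the Tsallis entropies, of orders 1 and 2, of the same distribution. Where between these orders is near-optimality lost? And is it lost only for greedy learners, or for all efficient ones?

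We answer both questions. For binary labels and every order $q\in[1,2]$, greedy selection has ratio at least a constant times
$$\frac{1-k^{1-q}}{1-2^{k(1-q)}},$$
which is read as $\log_2k/k$ at $q=1$. Our main result is that no efficient learner exceeds this ratio by more than an absolute constant factor. For hidden Markov priors, this holds unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For priors listed in a table, the Exponential Time Hypothesis (ETH) gives a nearly tight quasi-polynomial lower bound on the running time. Table 1 collects the ratios.

**Table 1: Worst-case Ratios to the Adaptive Optimum for Binary Labels.** The last two rows assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

| Objective | Learner | Ratio |
|---|---|---|
| Policy entropy | Non-adaptive, greedy or optimal | $(1+o(1))\log_2\log_2k/k$ |
| Policy entropy | Maximum entropy criterion | $(2+o(1))\log_2k/k$ |
| Policy entropy | Best in polynomial time | $\Theta(\log k/k)$ |
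| Order-$q$ policy entropy | Greedy, or best in polynomial time | $\Theta\big((1-k^{1-q})/(1-2^{k(1-q)})\big)$ |

The closest positive result we know is due to Chen et al. (2015). For a hidden variable with $n$ values, and allowing noise, they show that greedy information maximization approaches the optimum when its budget is enlarged by a factor of order $\log n$. At equal budgets, their bound gives a ratio of order $1/\log n$, up to an additive error. In our setting with binary labels, we find that the right order is $\log\log n/\log n$, both for greedy learners and, under ETH, for all efficient ones.

Li, Liang, and Mussmann (2020) study the related problem of identifying a uniformly random hypothesis with few queries. They prove a tight bound of $O(\log n/\log\mathrm{OPT})$ for the greedy algorithm, without a matching hardness result. Their logarithmic saving and ours have the same source: an answer of probability $1/k$ carries $\log_2 k$ bits.

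On the negative side, Krause and Guestrin (2005) rule out ratios above $1-1/e$ for non-adaptive information gain. Golovin and Krause (2011) prove strong hardness for general adaptive utilities by hiding a reward that must be searched for. With entropy as the utility, the search itself earns reward, and a tight bound needs a hard search that reveals only $O(\log k)$ bits in total. Constructing such a search is the main step of this paper.

## 2 PRELIMINARIES

We use the setting of Cuong et al. (2014). The pool $\mathcal X$ is finite, and the label set $\mathcal Y$ has $K\ge2$ elements. The true labeling $h$ is drawn from a prior $p_0$ on $\mathcal Y^{\mathcal X}$ whose support has size $n\geq 2$. The posterior given a partial labeling $\mathcal D$ is $p_{\mathcal D}$. The set of policy trees of height $k$ is $\Pi_k$, where $2\le k\le|\mathcal X|$. A policy specified only on paths of positive probability is extended arbitrarily to the other paths.

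For $q\in[1,2]$ and $z\geq1$, define
$$\ell_q(z)=\int_1^z t^{-q}\,dt,\qquad \eta(s)=s\,\ell_q(1/s),\qquad \eta(0)=0 .$$
The function $\eta$ is concave on $[0,1]$, and
$$1-1/z\le\ell_q(z)\le\ln z,\qquad \ell_q(zz')=\ell_q(z)+z^{1-q}\ell_q(z')\le \ell_q(z)+\ell_q(z'). \tag{1}$$
The *Tsallis entropy* of a random variable is $H_q(Z)=\sum_z\eta(\mathbb P[Z=z])$. Equation (1) gives $H_q\le H_1$ and the chain rule
$$H_q(Z,Z')=H_q(Z)+\sum_z\mathbb P[Z=z]^q\,H_q(Z'\mid Z=z). \tag{2}$$
In particular, applying a function to $Z$ cannot increase $H_q$.

The *order-$q$ policy entropy* $H_q(\pi)$ is the Tsallis entropy of the random path followed by $\pi$. Thus $H_1(\pi)$ is the policy entropy and $H_2(\pi)$ is the policy Gibbs error. Let $\mathrm{OPT}_q(p)$ be the maximum of $H_q$ over $\Pi_k$ under the prior $p$. Our bounds are expressed through
$$r_q(k)=\ell_q(k)/\ell_q(K^k),\qquad\text{so that}\qquad r_1(k)=\log_Kk/k .$$

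## 3 GUARANTEES FOR GREEDY CRITERIA

We first bound the ratio of greedy selection for all orders. We then find the exact constants for the policy entropy with binary labels.

### 3.1 ALL ORDERS

The *order-$q$ criterion* queries the example maximizing $H_q(h(x)\mid\mathcal D)$. Orders 1 and 2 give the maximum entropy and Gibbs error criteria. The least confidence criterion maximizes $\mathrm{err}(x)=1-\max_y\mathbb P[h(x)=y\mid\mathcal D]$.

**Theorem 1.** *Let $q\in[1,2]$, and let $\pi\in\Pi_k$ follow the order-$q$, Gibbs error, or least confidence criterion. With $m=\min\{n,K^k\}$,*
$$H_q(\pi)\ \ge\ \frac19\min\Big\{1,\frac{\ell_q(k)}{\ell_q(m)}\Big\}\,\mathrm{OPT}_q(p_0)\ \ge\ \frac{r_q(k)}9\,\mathrm{OPT}_q(p_0).$$

The proof follows the path on which every example receives its most likely label, a device familiar from the analysis of greedy splitting (Dasgupta, 2004). If no single query is informative, then no policy often leaves this path. Appendix A contains the proofs for this section.

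### 3.2 MAXIMUM ENTROPY

**Theorem 2.** *Let $K=2$, and let $\pi\in\Pi_k$ follow the maximum entropy criterion. As $k\to\infty$, the infimum of $H_1(\pi)/\mathrm{OPT}_1(p_0)$ over pools and priors is $(2+o(1))\log_2k/k$.*

The extremal example refines the construction with distractor and identifier examples in Cuong et al. (2014).

### 3.3 NON-ADAPTIVE SELECTION

The non-adaptive greedy algorithm repeatedly adds the example that most increases the joint label entropy. It is near-optimal among non-adaptive policies. Binary search over thresholds shows that such policies can lose a factor of order $k/\log k$ against adaptive ones. The true loss is larger.

**Theorem 3.** *Let $K=2$ and $k\to\infty$. On every prior, the non-adaptive greedy algorithm achieves at least a fraction $(1-o(1))\log_2\log_2k/k$ of $\mathrm{OPT}_1(p_0)$. On some priors, no non-adaptive policy achieves more than a fraction $(1+o(1))\log_2\log_2k/k$.*

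## 4 LIMITS OF EFFICIENT LEARNERS

A *learner* is an algorithm that computes the next query from the prior, $k$, and the observed labels. We consider two descriptions of the prior, both with rational probabilities.

- A *hidden Markov prior* orders the pool and specifies a Markov chain along it by explicit, position-dependent transition matrices. Each label is a given function of the state at its position.
- A *tabulated prior* lists the labelings in the support together with their probabilities.

In both cases, the probability of any partial labeling is computable in polynomial time, so the three standard criteria are efficient.

### 4.1 HARDNESS OF APPROXIMATION

A *label cover* instance consists of a bipartite graph with edge set $E$, an alphabet $\Sigma$, and a map $\phi_e:\Sigma\to\Sigma$ for each edge. An assignment of symbols to the vertices satisfies $e$ if $\phi_e$ maps the left symbol to the right symbol. We use the following result; see also Manurangsi and Rubinstein (2017, Theorem 10).

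**Theorem 4** (Moshkovitz and Raz, 2010)**.** *For every $\nu=\nu(N)>0$, 3SAT on formulas of size $N$ reduces to label cover with $N^{1+o(1)}\mathrm{poly}(1/\nu)$ vertices and edges and $|\Sigma|\le2^{\mathrm{poly}(1/\nu)}$, in time polynomial in these quantities. Satisfiable formulas give instances in which all edges can be satisfied. Unsatisfiable formulas give instances in which at most a fraction $\nu$ can be satisfied.*

We use ETH in the form that 3SAT with $N$ clauses has no $2^{o(N)}$-time algorithm (Impagliazzo et al., 2001). Our main result follows.

**Theorem 5.** *For every integer $\beta\ge1$ there is a constant $C$ with the following property. Fix $K\ge2$ and orders $q=q(k)\in[1,2]$ such that $Cr_q(k)\le1$ for all large $k$. Suppose that, for all large $k$ and on every input prior, a learner makes at most $\beta k$ queries and its policy satisfies*
$$H_q(\pi)\ge C\,r_q(k)\,\mathrm{OPT}_q(p_0).$$

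*(a) If it runs in polynomial time on hidden Markov priors, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(b) If it runs in time $M^{(\log M)^{1-\varepsilon}}$ on tabulated priors of size $M$, for some $0<\varepsilon<1$, then ETH fails.*

For $\beta=1$, the condition $Cr_q(k)\le1$ excludes only ratios that are impossible anyway.

We outline the construction here and give the proof in Appendix B. A block of $k/2$ independent random labels is stored at a secret address. The address is a sum of random shares, each found by solving a set cover instance. Each share is absent with probability $1/2$, so a learner without a complete cover cannot tell an absent share from a missed one. With many shares, it almost certainly fails to compute the address.

However, the shares it does find would already give it too much entropy. We therefore store those shares at another secret address, which has far fewer shares, and repeat. The outermost level has constantly many shares. For a learner without a cover, the probability of opening successive levels falls much faster than their entropy grows.

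### 4.2 CONSEQUENCES

**Corollary 1.** *Fix $K$. If $(q-1)\ln k$ is bounded away from zero, the criteria of Theorem 1 have a constant ratio for $H_q$. If $(q-1)\ln k\to0$, no polynomial-time learner for hidden Markov priors has a constant ratio, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

This follows from Theorems 1 and 5 and the bounds
$$1-k^{1-q}\le r_q(k)\le2\max\{r_1(k),(q-1)\ln k\}.\tag{3}$$
The upper bound uses $\ell_q(k)\le\ln k$ and $1-e^{-t}\ge\frac12\min\{t,1\}$.

**Corollary 2.** *For binary labels, the maximum entropy criterion has ratio $\Omega(\log\log n/\log n)$ for the policy entropy at every budget. Under ETH, this is optimal up to an absolute constant among polynomial-time learners for tabulated priors.*

For the first statement, apply Theorem 1 with $m\le n$ when $k\ge\log_2n$, and with $m\le2^k$ otherwise. The second holds because the instances in Appendix B have $2^{k/2}\le n\le2^k$.

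The running time in Theorem 5(b) is nearly tight for $q=1$. Fix any $C$. If $k\ge9C\log_Kn$ and $Cr_1(k)\le1/9$, Theorem 1 already gives the ratio $Cr_1(k)$. Otherwise $k=O(\log M)$, and exhaustive search finds an optimal policy in time $(K|\mathcal X|)^k\mathrm{poly}(M)=M^{O(\log M)}$.

## 5 CONCLUSION

The gap between the guarantees for the maximum entropy and Gibbs error criteria comes from the difficulty of their objectives. At every order between the two, greedy selection has the best ratio available in polynomial time, up to a constant. The constant in our hardness proof is very large, so the result concerns growth in $k$ and leaves room for improvements at practical budgets. We have not determined the best constant.

## A APPENDIX: PROOFS OF THEOREMS 1–3

We begin with a version of the standard greedy argument.

**Claim 1.** *Suppose that, at every internal node $\mathcal D$ reached with positive probability, the query $x$ of $\pi\in\Pi_k$ satisfies $\mathrm{OPT}_q(p_{\mathcal D})\le\Gamma H_q(h(x)\mid\mathcal D)$. Then $H_q(\pi)\ge\frac{k}{k+\Gamma}\mathrm{OPT}_q(p_0)$.*

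*Proof.* Let $\mathcal D_t$ be the first $t$ observations of $\pi$, let $G_t=H_q(\mathcal D_t)$, and let $\rho^*$ be the path of an optimal policy on the same labeling. For $0\le t<k$, Equation (2) gives
$$\mathrm{OPT}_q(p_0)\le H_q(\mathcal D_t,\rho^*)\le G_t+\sum_{\mathcal D}\mathbb P[\mathcal D_t=\mathcal D]^q\,\mathrm{OPT}_q(p_{\mathcal D})\le G_k+\Gamma(G_{t+1}-G_t).$$
Averaging over $t$ proves the claim. □

### A.1 PROOF OF THEOREM 1

Let $r=\min\{1,\ell_q(k)/\ell_q(m)\}$. Fix $\mathcal D$, and put $\epsilon=\max_x\mathrm{err}(x)$ and $s=\min\{\epsilon,1/k\}$. If $\epsilon=0$ then $\mathrm{OPT}_q(p_{\mathcal D})=0$, so assume $\epsilon>0$.

Run any policy in $\Pi_k$ under $p_{\mathcal D}$. Fix a most likely label for each example, and call the path that receives these labels the *modal path*. By the union bound, its probability is $1-\alpha$ for some $\alpha\le ks$. It contributes $\eta(1-\alpha)\le\alpha$ to $H_q$. At most $m$ other paths have positive probability, and by concavity they contribute at most $m\eta(\alpha/m)=\alpha\ell_q(m/\alpha)$.

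The function $\alpha(1+\ell_q(m/\alpha))$ has derivative $1+\ell_q(m/\alpha)-(m/\alpha)^{1-q}\ge0$ on $(0,1]$. Hence
$$\mathrm{OPT}_q(p_{\mathcal D})\le ks\big(1+\ell_q(m)+\ell_q(1/s)\big)\le4k\,\eta(s)/r .$$
The last step uses $1\le2\ell_q(m)$ and $\ell_q(m)\le\ell_q(k)/r\le\ell_q(1/s)/r$.

If $\mathrm{err}(x)\ge s'$ with $s'\le1/2$, the distribution of $h(x)$ is majorized by $(1-s',s',0,\dots,0)$. Concavity of $\eta$ then gives $H_q(h(x)\mid\mathcal D)\ge\eta(s')$. So the least confidence query has order-$q$ entropy at least $\eta(s)$, and therefore so does the order-$q$ query.

Since $\mathrm{err}(x)\le H_2(h(x)\mid\mathcal D)\le2\,\mathrm{err}(x)$, the Gibbs error query has $\mathrm{err}(x)\ge s/2$. Its order-$q$ entropy is thus at least $\eta(s/2)\ge\eta(s)/2$.

In all three cases, Claim 1 applies with $\Gamma=8k/r$ and gives the ratio $r/(r+8)\ge r/9$. □

### A.2 PROOF OF THEOREM 2

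**Claim 2.** *Let $K=2$ and $k\ge4$. For any prior $p$, put $g=\max_xH_1(h(x))$. Then $\mathrm{OPT}_1(p)\le\Gamma_kg$, where $\Gamma_k=k+k^2/(2\log_2(k/2))$.*

*Proof.* Define $\epsilon$ and the modal path of a policy as above. Let $J$ be the step at which the run leaves that path, with $J=\infty$ if it never does. The labels of the $k$ examples on the modal path determine $J$, so $H_1(J)\le kg$.

For $j\le k$ we have $\mathbb P[J=j]\le\epsilon$, and given $J=j$, the path has entropy at most $(k-j)\ln2$. The policy entropy is therefore at most $kg+\epsilon k^2(\ln2)/2$. It is also at most $k\ln2$. With $s=\min\{\epsilon,2/k\}$, it is thus at most $kg+sk^2(\ln2)/2$. Finally, $g\ge s\ln(k/2)$. □

Claims 1 and 2 give the ratio $k/(k+\Gamma_k)=(2-o(1))\log_2k/k$.

For the matching example, let $J$ be uniform on $\{1,\dots,k\}$, and let $\xi_1,\dots,\xi_k$ be independent fair bits. Include examples with labels $\mathbf 1(J=j)$ and $\mathbf 1(J=j)\xi_t$ for all $j,t$. Add $k$ distractors, each labeled 1 with probability $1/(k-1)$ independently of everything else.

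The maximum entropy criterion queries only distractors and obtains $(1+o(1))\ln k$. A policy that scans for $J$ and then reads $k-J$ of the bits $\xi_t$ obtains at least $\frac{k-1}2\ln2$. □

### A.3 PROOF OF THEOREM 3

Let $A$ be the label entropy of the greedy set. Some greedy step gains at most $A/k$. Let $Z$ be the labels of the examples chosen before that step. Then $H_1(Z)\le A$, and the average conditional entropy of every $h(x)$ given $Z$ is at most $A/k$.

Write $p_z$ for the posterior given $Z=z$. By Claim 2, every $z$ satisfies
$$\mathbb P[Z=z]\,\mathrm{OPT}_1(p_z)\le\Gamma_kA/k .$$
For $\theta>1$, at most $\theta$ values of $Z$ have probability at least $1/\theta$. The other values have total probability at most $A/\ln\theta$, and each has $\mathrm{OPT}_1(p_z)\le k\ln2$. The chain rule gives
$$\mathrm{OPT}_1(p_0)\le A\big(1+\theta\,\Gamma_k/k+k/\log_2\theta\big).$$
With $\theta=\log_2k/(\log_2\log_2k)^2$, the right side is $(1+o(1))Ak/\log_2\log_2k$.

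For the matching example, put
$$d=\lceil\log_2\log_2k+\log_2\log_2\log_2k\rceil,\qquad k'=\lfloor k/\log_2\log_2k\rfloor .$$
Let $I\in\{0,1\}^d$, $J\in\{1,\dots,k'\}$, and $\xi\in\{0,1\}^k$ be independent and uniform. The labels in the pool are the $d$ bits of $I$, together with $\mathbf 1(I=i,J=j)$ and $\mathbf 1(I=i,J=j)\xi_t$ for all $i,j,t$.

An adaptive policy can read $I$, scan for $J$, and then read at least $k-d-k'=(1-o(1))k$ bits of $\xi$. On the other hand, each example other than the bits of $I$ is positive with probability $O(1/(k\log k))$, so it has entropy $O(1/k)$. Any fixed set of $k$ examples therefore has entropy at most $d\ln2+O(1)$. □

## B APPENDIX: PROOF OF THEOREM 5

Throughout, $K$ and $\beta$ are fixed and the instances are sufficiently large.

### B.1 SET SYSTEMS

A *system* $(U,\mu,\mathcal S,T)$ consists of an integer $T$, a set $U$ with $|U|\le T^8$, a distribution $\mu$ on $U$, and a family $\mathcal S$ of subsets of $U$. Put $\bar\gamma(T)=(\log_2\log_2\log_2T)^2$.

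- The system is *coverable* if at most $T$ members of $\mathcal S$ cover $U$.
- It is *evasive* if, for every $1\le\gamma\le\bar\gamma(T)$, any collection of at most $\gamma T$ members leaves $\mu$-mass at least $2^{-12\gamma}$ uncovered.

The next claim uses the set cover gadget of Lund and Yannakakis (1994). Its second part groups sets in the manner of birthday repetition (Aaronson et al., 2014).

**Claim 3.** *A 3SAT formula of size $N$ can be mapped to a system that is coverable if the formula is satisfiable and evasive otherwise. This can be done (a) in polynomial time with $N\le T\le N^{1+o(1)}$, and also (b) in time $2^{N^{1/2+o(1)}}$ with $T=N^{1/2+o(1)}$.*

*Proof.* Apply Theorem 4 with $\nu=(\log_2\log_2\log_2N)^{-5}$, so that $2^{|\Sigma|}=N^{o(1)}$. By repeating all edges equally often, assume $N\le|E|\le N^{1+o(1)}$. Give each vertex as many *clones* as its degree. There are $T_0=2|E|$ clones in total.

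An element of $U$ is a tuple $(e,v,v',z)$, where $e$ is an edge, $v$ and $v'$ are clones of its left and right endpoints, and $z\in\{0,1\}^\Sigma$. Thus $|U|\le T_0^4$. The distribution $\mu$ chooses $e$ uniformly, and then $v,v',z$ independently and uniformly. Each clone appears with probability $1/|E|$.

There is one set for each clone and each symbol $\sigma$. For a left clone, it contains the tuples involving that clone with $z(\phi_e(\sigma))=0$. For a right clone, it contains the tuples involving that clone with $z(\sigma)=1$. A satisfying assignment gives a cover with one set per clone.

Now suppose the formula is unsatisfiable. Choose at most $\gamma T_0$ sets, where $1\le\gamma\le2\bar\gamma(T_0)$. They give each clone $v$ a list $\Lambda_v$ of symbols, and $\mathbb E_\mu[|\Lambda_v|+|\Lambda_{v'}|]\le2\gamma$. Call $(e,v,v')$ *short* if $|\Lambda_v|+|\Lambda_{v'}|\le4\gamma$. By Markov's inequality, this event has probability at least $1/2$.

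Assign each vertex a random symbol from the list of a random clone, or any symbol if that list is empty. The expected fraction of satisfied edges is at most $\nu$. Since $|\Lambda_v||\Lambda_{v'}|\le4\gamma^2$ for short triples,
$$\mathbb P_\mu[\text{short and }\phi_e(\Lambda_v)\cap\Lambda_{v'}\ne\emptyset]\le4\gamma^2\nu\le1/4 .$$
For a short triple with empty intersection, the tuple is uncovered whenever $z=1$ on $\phi_e(\Lambda_v)$ and $z=0$ on $\Lambda_{v'}$. The uncovered mass is therefore at least $2^{-4\gamma-2}\ge2^{-6\gamma}$. This proves (a) with $T=T_0$.

For (b), take $T=\lceil\sqrt{T_0}\rceil$ and replace the family by all unions of at most $T$ of its members. Coverability is preserved. Any $\gamma T$ such unions involve at most $2\gamma T_0$ original sets, which gives evasiveness. □

### B.2 THE PRIOR

Define
$$\lambda_1=2^{12}\beta,\qquad\lambda_{i+1}=\lambda_i^2,\qquad L_i=2^{\lambda_i}.$$
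Let $R$ be the least index with $L_R\ge(\log_2T)^4$. Then $\lambda_R\le(4\log_2\log_2T)^2$, and
$$\lambda_i\ge2^{i+11}\beta,\qquad L_R=T^{o(1)},\qquad2^R\le\log_2\lambda_R=O(\log\log\log T).\tag{4}$$
Set
$$k=2^{R+2}L_RT=T^{1+o(1)},\qquad b=\lceil3\log_2k\rceil,\qquad c_i=\frac{k}{2^{i+2}L_iT}\quad(1\le i\le R).$$
Each $c_i$ is a positive integer. Let $(U_i,\mu_i,\mathcal S_i)$ be the disjoint union of $c_i$ equally weighted copies of the system. Each set in $\mathcal S_i$ lies in one copy.

**Hidden variables.** Level $i\le R$ has $L_i$ *stages*. Stage $j$ has a point $u_{ij}\sim\mu_i$, a fair bit $a_{ij}$, and a uniform word $w_{ij}\in\mathbb F_2^b$. The stage is *active* if $a_{ij}=1$. Let $Z_i$ collect the variables of level $i$. Level $R+1$ has $Z_{R+1}=(\xi_1,\dots,\xi_{k/2})$, with entries uniform on $\mathcal Y=\{0,\dots,K-1\}$. All these variables are independent. The *keys* are
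$$\kappa_0=0,\qquad\kappa_i=\sum_{j=1}^{L_i}a_{ij}w_{ij}\in\mathbb F_2^b\quad(1\le i\le R).$$

**Examples.** Every example has a level and an *address* $g\in\mathbb F_2^b$. For $i\le R$, $j\le L_i$, $S\in\mathcal S_i$, and $0\le t\le b$, the example $(i,g,j,S,t)$ has label
$$\mathbf 1(g=\kappa_{i-1})\ \mathbf 1(u_{ij}\in S)\ a_{ij}\ w_{ij}(t).$$
Here $w_{ij}(t)$ is the $t$-th bit of $w_{ij}$, with the convention $w_{ij}(0)=1$. For $1\le t\le k/2$, the example $(R+1,g,t)$ has label $\mathbf 1(g=\kappa_R)\,\xi_t$.

The variables of one stage take at most $2^{b+1}|U|c_i\le k^{13}$ values. Hence, for $i\le R$, the pair $(\kappa_{i-1},Z_i)$ takes at most $k^{14L_i}$ values.

### B.3 THE GAP

**Claim 4.** *If the system is coverable, then $\mathrm{OPT}_q(p_0)\ge\ell_q(K^k)/2$.*

*Proof.* Suppose $\kappa_{i-1}$ is known. For each stage $j$, query $(i,\kappa_{i-1},j,S,0)$ for all $S$ in a cover of $U_i$ by at most $c_iT$ sets. If all answers are 0, the stage is inactive. Otherwise, read $w_{ij}$ with $b$ more queries, using a set that answered 1. This determines $\kappa_i$ in at most
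$$L_i(c_iT+b)\le2L_ic_iT=k/2^{i+1}$$
queries. So fewer than $k/2$ queries determine $\kappa_R$, and $k/2$ more determine $Z_{R+1}$. By (1) and (2), the resulting policy has $H_q\ge\ell_q(K^{k/2})\ge\ell_q(K^k)/2$. □

For the next two claims, assume that the system is evasive, and fix any policy $\pi$ of height at most $\beta k$. For $1\le i\le R$, let $F_i$ be the event that $\pi$ queries a level-$(i+1)$ example with address $\kappa_i$.

**Claim 5.** *$\mathbb P[F_i]\le2e^{-\sqrt{L_i}}+\beta k^{-2}$.*

*Proof.* Condition on $Z_{i'}$ for all $i'\ne i$. This fixes $\kappa_{i-1}$ and all labels outside levels $i$ and $i+1$.

Consider the *blind run* of $\pi$, in which every level-$(i+1)$ query is answered 0. An example with a wrong address has true label 0. So the blind and true runs make the same queries up to and including the first level-$(i+1)$ query with address $\kappa_i$. It therefore suffices to bound the probability of $F_i$ in the blind run.

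Call a query $(i,\kappa_{i-1},j,S,t)$ a *probe* of stage $j$. The probe *finds* the stage if $a_{ij}=1$ and $u_{ij}\in S$. Let $\tau$ record which stages are found during the blind run, together with their points and words. All probes of unfound stages return 0, so $\tau$ determines the blind run. In particular, it determines the union $V_j$ of the sets probed at stage $j$. Put $\delta_j=\mu_i(U_i\setminus V_j)$.

An attainable value of $\tau$ occurs exactly when the following conditions hold:

- Each stage recorded as found is active, with the recorded point and word.
- Each other stage $j$ has $a_{ij}=0$ or $u_{ij}\notin V_j$.

These conditions are clearly necessary. They are sufficient because, by induction on the queries, they reproduce the same run. Each condition involves a single stage, so the stages remain independent given $\tau$. An unfound stage $j$ is then inactive with probability $1/(1+\delta_j)$, and its word is uniform and independent of its other variables.

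Condition further on which stages are active. If some unfound stage is active, then $\kappa_i$ is uniform, while the at most $\beta k$ addresses tried are fixed by $\tau$. Therefore
$$\mathbb P[F_i\mid\tau]\le\beta k2^{-b}+\prod_{j\text{ unfound}}(1+\delta_j)^{-1}.\tag{5}$$

Inactive stages are never found. By Hoeffding's inequality, at least $L_i/4$ stages are unfound, except with probability at most $e^{-L_i/8}$. At most $L_i/8$ stages receive more than
$$8\beta k/L_i=2^{i+5}\beta c_iT$$
probes. Outside the exceptional event, at least $L_i/8$ unfound stages therefore receive at most this many.

In each such stage, at least half of the $c_i$ copies receive at most $\gamma T$ probes, where $\gamma=2^{i+6}\beta$. By (4), we have $\gamma\le\bar\gamma(T)$ and $\lambda_i\ge32\gamma$. Evasiveness gives $\delta_j\ge\delta:=2^{-12\gamma-1}$. The product in (5) is then at most
$$(1+\delta)^{-L_i/8}\le\exp(-\delta L_i/16)=\exp\big(-2^{\lambda_i-12\gamma-5}\big)\le e^{-\sqrt{L_i}}.$$
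Taking expectations in (5), and using $2^b\ge k^3$ and $L_i/8\ge\sqrt{L_i}$, proves the claim. □

**Claim 6.** *$H_1(\pi)\le C_0\ln k$, where $C_0\ge1$ depends only on $\beta$.*

*Proof.* Let $W_i=(\kappa_i,Z_{i+1})$ on the event $F_i$, and let $W_i=\bot$ otherwise. The variables $Z_1,W_1,\dots,W_R$ determine the path of $\pi$. Indeed, level-1 answers are computed from $Z_1$. A level-$(i+1)$ answer on the path is 0 if $W_i=\bot$, and is computed from $W_i$ otherwise.

The entropy of $W_i$ is at most $\ln2$ plus $\mathbb P[F_i]$ times the logarithm of the number of values of $(\kappa_i,Z_{i+1})$. Thus
$$H_1(\pi)\le14\ln k\,\Big(L_1+\sum_{i<R}\mathbb P[F_i]\,L_{i+1}\Big)+R\ln2+\mathbb P[F_R]\,(b+k\ln K).$$
By Claim 5, the sum is at most
$$2\sum_{\lambda\ge1}2^{\lambda^2}\exp(-2^{\lambda/2})+\beta RL_R/k^2,$$
which is a convergent series plus $o(1)$. Also, $R\ln2\le\ln k$. Finally, $\sqrt{L_R}\ge(\log_2T)^2$ gives $\mathbb P[F_R]\le(\beta+2)k^{-2}$, so the last term is $o(1)$. □

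### B.4 DECIDING SATISFIABILITY

Take $C=8C_0$. The hypothesis $Cr_q(k)\le1$ and (3) give $k^{1-q}\ge1/2$. Hence $\ell_q(k)\ge k^{1-q}\ln k\ge\frac12\ln k$.

Given a formula, build the system and the prior, and let $\pi$ be the learner's policy. If the formula is satisfiable, Claim 4 gives
$$H_1(\pi)\ge H_q(\pi)\ge C\,r_q(k)\,\ell_q(K^k)/2=C\ell_q(k)/2\ge2C_0\ln k .$$
Otherwise, Claim 6 gives $H_1(\pi)\le C_0\ln k$. So estimating $H_1(\pi)$ to within 1 decides the formula.

**Part (a).** Use Claim 3(a), so that the pool has polynomial size. Order the examples by level and then by stage, or by $t$ at the last level. At an example of stage $j$ of level $i$, take the hidden state to be
$$\Big(\kappa_{i-1},\ \sum_{j'<j}a_{ij'}w_{ij'},\ u_{ij},\ a_{ij},\ w_{ij}\Big).$$
At the example $(R+1,g,t)$, take it to be $(\kappa_R,\xi_t)$. These states form a Markov chain with polynomially many states, and each determines the label at its position. The prior is therefore a hidden Markov prior of polynomial size.

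Sample a labeling, run the learner, and compute the prior probability $P$ of the observed partial labeling by the forward algorithm. The variable $-\ln P$ has mean $H_1(\pi)$ and is polynomially bounded. Polynomially many samples thus estimate $H_1(\pi)$ to within 1 with high probability. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Part (b).** Use Claim 3(b), so that $k=N^{1/2+o(1)}$ and $|\mathcal X|\le2^{N^{1/2+o(1)}}$. The support size satisfies
$$K^{k/2}\le n\le K^{k/2}k^{14RL_R}\le K^k .$$
The table has size $M\le2^{N^{1/2+o(1)}}$ and can be written within the same time bound. Running the learner on every labeling in the table gives its path distribution, and hence $H_1(\pi)$ to the required accuracy. The total time is at most $2^{N^{1-\varepsilon/2+o(1)}}=2^{o(N)}$, contradicting ETH. □
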